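# One Objective, Two Clocks: A Short Convergence Proof for Multi-Timescale Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperating agents are often trained at different speeds. Jiang, Han, Peng, and Zhang (2025) support such an algorithm with a convergence theorem in two parts, one for the fast agent and one for the slow agent. We show that the theorem is false as printed, and we give a short, self-contained proof of a corrected version. The claim that the slow iterates converge must be dropped, and the averaging claims need one further condition. That condition is automatic when the ratio of the step sizes is monotone, as in the original algorithm, or when the gradient estimates are unbiased. Under it, the slow-agent theorem holds with its conclusion unchanged. The proof exploits the agents' common objective: a single inequality for its Moreau envelope replaces the martingale-problem and set-valued machinery of earlier arguments.

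## 1. Introduction

Decisions that serve one objective can differ greatly in how hard they are to learn. Jiang et al. (2025) address this in a reinforcement learning (RL) algorithm that trains a replenishment agent with large steps and a recommendation agent with small ones. Their main theoretical result, stated as their Theorems 2 and 3, describes the long-run behavior without any concavity. The fast agent is distributed according to invariant measures of its own dynamics, and the slow agent follows its gradient averaged over those measures.

Their proof runs parallel to that of Borkar (2024). It shows that the fast iterates track an ordinary differential equation (ODE), and identifies limiting occupation measures through Echeverría's criterion. It then uses upper semicontinuity of the set of invariant measures and a limit-set theorem for differential inclusions. None of these steps uses the fact that the fast drift is a gradient.

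Our proof starts from that fact. While the fast agent is away from its stationary points, a smoothed version of the objective increases at the fast rate. This function is bounded, so such periods occupy a vanishing share of slow time. Limiting occupation measures are therefore carried by rest points, and any measure carried by rest points is invariant.

We make three contributions. First, we show by explicit examples that the printed theorem cannot be proved as it stands. Second, we prove it with the corrections that these examples call for. Convergence of the slow iterates is no longer asserted, measure-valued paths converge as occupation measures, and Assumption 4 is added for the averaging claims. Third, the proof needs only two elementary lemmas, and it treats the projections onto arbitrary compact convex sets, which the original proofs set aside.

Section 2 discusses earlier work. Section 3 gives the model and the counterexamples, Section 4 states the theorems, and Section 5 concludes. Proofs are in the appendix. The main proof, in Section EC.2.1, can be read without the counterexamples.

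## 2. Literature Review

Three lines of research bear on this paper.

**Two-timescale stochastic approximation (SA).** The classical theory assumes that the fast dynamics have a single attracting equilibrium (Borkar 1997). The recent finite-time analysis of projected schemes by Singh et al. (2026) also concerns a single moving equilibrium. Borkar (2024), the closest earlier work, removes this assumption for unprojected recursions by averaging over invariant measures, in the spirit of Artstein and Vigodner (1996). We keep his occupation measures and his limiting inclusion. Our way of identifying the limit is shorter because it is specific to gradient drifts.

**Projected SA and limit sets.** Kushner and Yin (2003) is the standard reference for projected recursions, and Majewski et al. (2018) treat convex constraints under bounded noise. Borowski and Miasojedow (2025) point out a gap in the textbook equicontinuity argument and close it for boxes, under a noise condition weaker than ours. Our Lemma EC.2 uses the martingale structure to cover every compact convex set. It describes solutions by an integral inequality, a device from the theory of monotone evolution equations (Bénilan 1972, Brézis 1973). Its last part is the limit-set argument of Benaïm (1999) and Benaïm et al. (2005), which we reproduce in full.

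**Envelopes and critical values.** The Moreau envelope as a Lyapunov function for projected stochastic gradient steps is due to Davis and Drusvyatskiy (2018). Our one-step inequality is theirs, with a moving parameter and a bias added. What we contribute is to sum it on the slow clock and so obtain the averaging principle. Our second counterexample rests on Whitney (1935). That failure of Sard's property permits nontrivial chain recurrence in gradient flows is known (Hurley 1995), as is the relevance of chain recurrence to biased gradient methods (Tadić and Doucet 2017).

## 3. Theoretical Model and Insights

We write $x,y,a_n,b_n$ for the quantities $\theta_q,\theta_\alpha,\varepsilon_1[n],\varepsilon_2[n]$ of Jiang et al. (2025). The parameter $\theta=(x,y)$ lies in a product $X\times Y$ of compact convex sets, and $\mathcal L(\theta)$ is the expected discounted reward.

The agents' mean update directions are $\mathbb E[A\,\nabla_x\log\pi_q]$ and $\mathbb E[A\,\nabla_y\log\pi_\alpha]$. Here $A$ is the advantage function, and states are weighted by discounted visitation. The joint policy is the product $\pi_q\pi_\alpha$, so the policy gradient theorem (Sutton et al. 2000) identifies these directions with
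$$f:=\nabla_x\mathcal L\qquad\text{and}\qquad g:=\nabla_y\mathcal L .$$
The algorithm is
$$x_{n+1}=\Pi_X\big(x_n+a_nG_q(\theta_n,\ \sigma_ny_n+(1-\sigma_n)y_{n+1},\ \varphi_n)\big),\tag{1}$$
$$y_{n+1}=\Pi_Y\big(y_n+b_nG_\alpha(\theta_n,\ \sigma_nx_{n+1}+(1-\sigma_n)x_n,\ \varphi_n)\big),\tag{2}$$
where $\Pi$ is Euclidean projection, $\sigma_n\in\{0,1\}$ selects the update order, and $\varphi_n$ is the sampling randomness. Put $\mathcal F_n=\sigma(\theta_0,\dots,\theta_n)$, and define the errors
$$M^q_n=G_q(\theta_n,y_n,\varphi_n)-f(\theta_n),\qquad M^\alpha_n=G_\alpha(\theta_n,x_n,\varphi_n)-g(\theta_n).$$
The original theorem has the following hypotheses.

**Assumption 1.** The deterministic step sizes are positive, $\sum a_n=\sum b_n=\infty$, $\sum(a_n^2+b_n^2)<\infty$, and $b_n/a_n\to0$.

**Assumption 2.** For $z\in\{q,\alpha\}$, almost surely, $\mathbb E[M^z_n\mid\mathcal F_n]\to0$ and $\mathbb E[\|M_n^z\|^2\mid\mathcal F_n]$ is bounded by a constant.

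**Assumption 3.** For some $\ell>0$, the maps $f$ and $g$ are $\ell$-Lipschitz, and each $G_z$ is $\ell$-Lipschitz in its second argument.

For a compact convex set $K$, let $N_K(z)=\{\nu:\langle\nu,p-z\rangle\le0\text{ for all }p\in K\}$. Let $\tilde\Pi_K(z;h)$ be the projection of $h$ onto the tangent cone, which is the polar of $N_K(z)$. For frozen $y$, the fast ODE
$$\dot x=\tilde\Pi_X(x;f(x,y))\tag{3}$$
has a unique forward solution from every point (Brézis 1973). Throughout, solutions are absolutely continuous and satisfy their equation almost everywhere. Let $J(y)$ be the set of invariant probability measures of (3). The slow inclusion is
$$\dot y\in\tilde\Pi_Y(y;H(y)),\qquad H(y)=\Big\{\int g(x,y)\,\mu(dx):\mu\in J(y)\Big\}.\tag{4}$$

The rest points of (3) form the set $S(y)=\{x:f(x,y)\in N_X(x)\}$, which contains every maximizer of $\mathcal L(\cdot,y)$. The gradient structure gives
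$$J(y)=\{\text{probability measures carried by }S(y)\}.\tag{5}$$
Indeed, such measures are clearly invariant. Conversely, $\frac{d}{dt}\mathcal L=\langle f,\dot x\rangle=\|\dot x\|^2$ along (3). The time-one map therefore strictly increases $\mathcal L$ outside $S(y)$, while it preserves the integral of $\mathcal L$ against an invariant measure.

A compact set is *invariant* if through each of its points passes a solution that stays in the set for all $t\in\mathbb R$. It is *internally chain transitive* if, for all $\epsilon,T>0$, any two of its points can be joined by finitely many solution pieces inside the set, each lasting at least $T$. Jumps of size at most $\epsilon$ are allowed at the start, at the junctions, and at the end. The *limit set* of a sequence is its set of accumulation points.

Let $t_n=\sum_{k<n}b_k$. Set $(\tilde x(t),\tilde y(t))=\theta_n$ on $[t_n,t_{n+1})$, with the value $\theta_0$ for $t<0$. A *limit path* of $\tilde y$ is a locally uniform limit on $\mathbb R$ of shifts $\tilde y(s_j+\cdot)$ with $s_j\to\infty$. Finally, put $\mu^{[n]}_t=\delta_{\tilde x(t_n+t)}$.

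Jiang et al. (2025) assert that, under Assumptions 1–3, the following hold almost surely.

- **(C1)** $y_n$ converges to some $\bar y$.
- **(C2)** $x_n$ converges to a compact internally chain transitive invariant set of (3) at $y=\bar y$.
- **(C3)** On each bounded window, a subsequence of $\mu^{[n]}$ converges to a path with values in $J(\bar y)$. The whole sequence converges if $J(\bar y)$ is a singleton.
- **(C4)** Every limit path of $\tilde y$ solves (4) and lies in an internally chain transitive invariant set of (4).

Claims (C1)–(C3) are their Theorem 2, and (C4) is their Theorem 3.

### 3.1. Slow Drift: A Frozen Parameter Need Not Converge

The original proof deduces (C1) from the equation $\dot y=0$ on the fast clock. That equation only controls windows of bounded length.

**Proposition 1.** *Let $a_n=(n+1)^{-0.75}$ and $b_n=(n+1)^{-0.99}$. There is an instance satisfying Assumptions 1–3 in which $y_n$ does not converge and no subsequence of $\mu^{[n]}$ converges at every $t\in[0,1]$.*

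These exponents are the ones used in the original experiments. The second assertion shows that (C3) cannot refer to pointwise convergence in time. As in Borkar (2024), we say that $\mu^{[n]}\to\mu$ *as occupation measures* if, for all $s<t$ and all continuous $\psi$,
$$\int_s^t\!\!\int\psi(r,x)\,\mu^{[n]}_r(dx)\,dr\longrightarrow\int_s^t\!\!\int\psi(r,x)\,\mu_r(dx)\,dr.\tag{6}$$

### 3.2. Resonance: Separated Step Sizes Need Not Average

Assumption 1 allows $b_n/a_n$ to oscillate as it tends to zero. The slow agent may then do almost all of its learning while the fast agent is in transit between rest points.

**Proposition 2.** *For every sequence $(a_n)$ allowed by Assumption 1, there are a sequence $(b_n)$ and a one-period cooperative game satisfying Assumptions 1–3 in which $y_n$ converges but (C3) and (C4) both fail. The sets $X,Y$ are boxes, and $\mathcal L$ is of class $C^2$.*

### 3.3. Connecting the Examples to the Theorem

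The examples indicate how the statement has to change.

1. **The slow parameter must be allowed to move.** We state the fast-agent results along its limit points and limit paths. They reduce to (C2) and (C3) on the event that $y_n$ converges.
2. **Averaging needs a further hypothesis.** The example behind Proposition 2 combines an irregular step-size ratio with a slowly vanishing bias. Excluding either feature turns out to be enough.

## 4. A Single-Envelope Approach

### 4.1. Long-Run Behavior of the Two Agents

Let $w_n=\sup_{k\ge n}b_k/a_k$, which decreases to zero.

**Assumption 4.** Almost surely,
$$\sum_{n:\ t\le t_n\le t+1}w_na_n\,\big\|\mathbb E[M^q_n\mid\mathcal F_n]\big\|^2\longrightarrow0\qquad\text{as }t\to\infty.$$

This follows from Assumptions 1 and 2 in each of two cases.

- The ratio $b_n/a_n$ is nonincreasing, or within constant factors of a nonincreasing sequence. Then $w_na_n=O(b_n)$, and the bias may vanish arbitrarily slowly. This covers the whole family of two-timescale schedules used by Jiang et al. (2025).
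- The series $\sum a_n\|\mathbb E[M_n^q\mid\mathcal F_n]\|^2$ converges, as it does for unbiased estimates. Then the step sizes need only satisfy Assumption 1.

**Theorem 1 (Fast Agent).** *Under Assumptions 1–3, the following hold almost surely.*

*(a) The limit set of $(\theta_n)$ is a compact internally chain transitive invariant set of the system formed by (3) and $\dot y=0$. In particular, (C2) holds whenever $y_n\to\bar y$.*

*(b) If $(\bar x,\bar y)$ is a limit point of $(\theta_n)$ and $J(\bar y)$ is a singleton, then $J(\bar y)=\{\delta_{\bar x}\}$. If also $y_n\to\bar y$, then $x_n\to\bar x$, so $\mu_t^{[n]}\to\delta_{\bar x}$ uniformly in $t\ge0$.*

*(c) Suppose that Assumption 4 also holds. Every subsequence has a further subsequence along which $\tilde y(t_n+\cdot)$ converges to a limit path $y(\cdot)$ and $\mu^{[n]}\to\mu$ as occupation measures, with $\mu_t\in J(y(t))$ for every $t$.*

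Part (c) is the averaging principle. Its proof uses the envelope and the gap
$$V(x,y)=\max_{p\in X}\big\{\mathcal L(p,y)-\ell\|p-x\|^2\big\},\qquad D=V-\mathcal L.\tag{7}$$
The gap is nonnegative and vanishes only at rest points. Up to errors, step $n$ raises $V$ by at least $2\ell a_nD(\theta_n)$. Multiplying by $w_n$ and summing by parts shows that $D$ averages to zero on the slow clock.

**Theorem 2 (Slow Agent).** *Under Assumptions 1–4, almost surely, every limit path of $\tilde y$ solves (4) and lies in the limit set of $(y_n)$. That set is compact, invariant, and internally chain transitive for (4).*

This is the whole of (C4). By (5), $H(y)$ is the convex hull of the gradients $g(x,y)$ over the stationary responses $x\in S(y)$. The proof does not use parts (a) and (b) of Theorem 1, so it involves no tracking of the fast ODE. It also needs no continuity property of $J$ or $H$.

### 4.2. The Single-Period Scheme

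Theorem 1 of Jiang et al. (2025) concerns the special case of (1)–(2) with simultaneous updates, unbiased estimates, and $\mathcal L$ strictly concave in $x$. Let $x^*(y)$ be the maximizer of $\mathcal L(\cdot,y)$, and put $\Phi(y)=\mathcal L(x^*(y),y)$. Let $\Lambda=\{y:g(x^*(y),y)\in N_Y(y)\}$ be the stationary set.

**Corollary 1.** *In this case, under Assumptions 1–3, the following hold almost surely. First, $x_n-x^*(y_n)\to0$. If $\Phi(\Lambda)$ has empty interior, every limit point of $(y_n)$ lies in $\Lambda$. If $\Lambda$ is finite, $\theta_n$ converges. If $\Phi$ is strictly concave, $\theta_n$ converges to the global optimum.*

The printed statement imposes no condition on $\Lambda$, and we do not claim convergence to a point without one. It also deduces global optimality from strict concavity of $\mathcal L$ in $y$, which is not sufficient. The function $6xy-x^2-y^2-x-y$ on $[0,1]^2$ is strictly concave in each variable. Exact-gradient iterates started at the origin stay there, although the value at $(1,1)$ is larger.

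## 5. Conclusions

When agents share an objective, two-timescale averaging reduces to a bound on how long that objective can keep rising. This gives a short proof of the corrected theorem, covering the step sizes for which the algorithm was designed. Assumption 4 cannot simply be deleted, but we do not claim that it is the weakest possible condition. Conditions under which the slow parameter itself converges, and extensions to Markovian sampling, are natural next questions.

# Appendix

## EC.1. Supplementary Materials to Section 3

In both examples, each estimator is the exact partial gradient at $\theta_n$ plus a deterministic error, carried by $\varphi_n$, that tends to zero. The estimators ignore their second argument and $\mathcal L$ is $C^2$, so Assumptions 2 and 3 hold.

*Proof of Proposition 1.* Take $\mathcal L\equiv0$, $X=Y=[-1,1]$, $x_n=\sin(t_n^2)$, and $y_n=\sin\sqrt{t_n}$. These sequences satisfy (1)–(2) with errors of size
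$$\frac{|x_{n+1}-x_n|}{a_n}\le\frac{2t_{n+1}b_n}{a_n}=O(n^{-0.23}),\qquad\frac{|y_{n+1}-y_n|}{b_n}\le\frac1{\sqrt{t_{n+1}}}\to0.$$
The limit set of $(y_n)$ is $[-1,1]$.

Moreover, $\tilde x(t)=\sin(t^2)+o(1)$. On every fixed interval, the averages of $\tilde x(t_n+\cdot)$ and of its square therefore tend to $0$ and $1/2$. By dominated convergence, a pointwise subsequential limit on $[0,1]$ would vanish almost everywhere and yet have mean square $1/2$. ∎

*Proof of Proposition 2.* We use the following result of Whitney (1935); see also Hajłasz (2003). *For some $d$, there are a $C^2$ function $W:\mathbb R^d\to\mathbb R$ and a compact connected set $\Gamma$ on which $\nabla W=0$ but $W$ is not constant.* Normalize $W$ so that its minimum on $\Gamma$ is $W(u^0)=0$ and its maximum on $\Gamma$ is $W(u^1)=1$.

**We first construct the game.** Let $Q$ be a cube containing the unit neighborhood of $\Gamma$. Put $X=Q\times[0,1]$ and $Y=[0,1]$. For $x=(u,v)$, define
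$$F(x)=\tfrac12(v-W(u))^2,\qquad g(x)=1-50\,v(1-v)(v-W(u)),\qquad\mathcal L(x,y)=F(x)+y\,g(x).$$
To realize $\mathcal L$ as an expected reward, fix $R>\max_X(|F|+|g|)$. The fast agent draws independent signs $s_1,s_2\in\{\pm1\}$ with means $F(x)/R$ and $g(x)/R$. The slow agent independently draws a sign $s_3$ with mean $y/2$. The reward is $R(s_1+2s_2s_3)$.

At a point of $S(0)$, either $v\in\{0,1\}$ or $\partial_vF=v-W(u)=0$. Hence $g=1$ on $S(0)$, and (5) gives $H(0)=\{1\}$.

**Next, we send the fast iterate around a loop.** Start at $(u^0,0)$. Lap $j=1,2,\dots$ has four stages, in each of which we prescribe the direction used in (1).

1. With $u=u^0$, use the direction $(0,\,v+1/j)$ until $v=1$.
2. With $v=1$, move $u$ to $u^1$ along a polygonal path within distance $1/j$ of $\Gamma$. Such a path exists because $\Gamma$ is connected. Advance by arc length $a_n/j$ at step $n$, or less at the last step. Use the direction $\big((u_{n+1}-u_n)/a_n,\ \max\{1-W(u_n),0\}\big)$.
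3. With $u=u^1$, use the direction $(0,\,v-1-1/j)$ until $v=0$.
4. With $v=0$, return $u$ to $u^0$ as in stage 2, now with second component $\min\{-W(u_n),0\}$.

Every stage ends because $\sum a_n=\infty$. On $\Gamma$ we have $\nabla W=0$ and $0\le W\le1$, so every direction in lap $j$ equals $\nabla F(x_n)+O(1/j)$.

Let $E$ be the set of steps in the first stages at which $v_n\in[1/4,3/4]$. For $n\in E$ we have $v_n^2(1-v_n)\ge3/64$, and hence $g(x_n)\le-1$. In stage 1, $v$ grows by at most $2a_n$ per step. Each lap therefore contributes at least $1/4-o(1)$ to $\sum_{n\in E}a_n$, and this sum diverges.

**Finally, we choose the slow steps.** Set
$$b_n=\frac{a_n}{\sum_{k\in E,\,k\le n}a_k}\quad(n\in E),\qquad b_n=2^{-n}a_n\quad(n\notin E).$$
Then $b_n/a_n\to0$ and $\sum_{n\notin E}b_n<\infty$, while $\sum_{n\in E}b_n=\infty$ by the Abel–Dini theorem. Thus Assumption 1 holds.

Let the slow agent use its exact gradient, so that $y_{n+1}=\Pi_{[0,1]}(y_n+b_ng(x_n))$. Since $\sum b_ng(x_n)=-\infty$, we have $y_n=0$ infinitely often. After such an index $n$, the sequence never exceeds $\max|g|\cdot\sum_{k\ge n,\,k\notin E}b_k$. Hence $y_n\to0$. The fast error, which equals $O(1/j)-y_n\nabla g(x_n)$, therefore tends to zero as required.

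The only limit path is $y\equiv0$. It does not solve (4), which demands $\dot y=1$ at $y=0$, so (C4) fails. The steps outside $E$ occupy finite total slow time. Any limit $\mu$ in (6) therefore has $\int g\,d\mu_t\le-1$, and so $\mu_t\notin J(0)$, for almost every $t$. Thus (C3) fails too. ∎

## EC.2. Supplementary Materials for Section 4

### EC.2.1. Asymptotic Analysis in Section 4.1

We first put the errors in standard form. Let $U_n$ and $U'_n$ be the directions used in (1) and (2), and let $C,C'$ denote deterministic constants.

If $\sigma_n=1$, then $U_n=f(\theta_n)+M_n^q$. If $\sigma_n=0$, then $U_n'=g(\theta_n)+M_n^\alpha$, and Assumption 3 gives
$$\|U_n-f(\theta_n)-M^q_n\|\le\ell\|y_{n+1}-y_n\|\le\ell b_n\|g(\theta_n)+M_n^\alpha\|.$$
The symmetric bound holds for $U_n'$, with $a_n$ in place of $b_n$. Hence $\mathbb E[\|U_n\|^2+\|U_n'\|^2\mid\mathcal F_n]\le C$, and
$$U_n=f(\theta_n)+\beta_n+\xi_n,\qquad U'_n=g(\theta_n)+\beta'_n+\xi'_n,\tag{EC.1}$$
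where $\xi_n,\xi_n'$ have conditional mean zero and the $\mathcal F_n$-measurable biases $\beta_n,\beta'_n$ tend to zero almost surely. Since $\beta_n=\mathbb E[M^q_n\mid\mathcal F_n]+O(b_n)$ and $\sum b_n^2<\infty$, Assumption 4 carries over to $\beta_n$.

We may assume that $U_n$ and $U_n'$ are $\mathcal F_{n+1}$-measurable. Indeed, (1) says that $\langle x_n+a_nU_n-x_{n+1},\,p-x_{n+1}\rangle\le0$ for all $p$ in a countable dense subset of $X$. This remains true when $U_n$ is replaced by $\mathbb E[U_n\mid\mathcal F_{n+1}]$, and the replacement preserves $\beta_n$ and the moment bound. The same applies to $U_n'$. Thus $\xi_n$ and $\xi'_n$ are martingale differences.

Both lemmas below rest on two facts.

- Projection is nonexpansive, so for $p\in K$,
$$\|\Pi_K(z+cu)-p\|^2\le\|z-p\|^2+2c\langle u,z-p\rangle+c^2\|u\|^2.\tag{EC.2}$$
- Suppose that $\sum c_n^2<\infty$ and that $(\eta_n)$ has bounded second moments. Then $\sum c_n^2\|\eta_n\|^2$ has finite mean and so converges almost surely. If the $\eta_n$ are martingale differences, then $\sum c_n\eta_n$ converges almost surely as an $L^2$-bounded martingale.

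**Lemma EC.1 (The gap averages to zero).** *Under Assumptions 1–4, the function $D$ in (7) is continuous and nonnegative, and $D(x,y)=0$ implies $x\in S(y)$. Almost surely,*
$$\int_t^{t+1}D(\tilde x(r),\tilde y(r))\,dr\to0\qquad\text{as }t\to\infty.$$

*Proof of Lemma EC.1.* Because $f$ is $\ell$-Lipschitz, the maximand in (7) is strictly concave in $p$. Its maximizer is therefore unique, and both it and $V$ depend continuously on $(x,y)$. The choice $p=x$ shows that $D\ge0$. If $D(x,y)=0$, then $x$ is the maximizer, and the first-order condition reads $f(x,y)\in N_X(x)$.

**We first bound one step.** Let $p_n$ be the maximizer at $\theta_n$, and put $d_n=p_n-x_n$. Use $p_n$ as a candidate at $\theta_{n+1}$. By (EC.2) and the boundedness of $g$,
$$\begin{aligned}V(\theta_{n+1})&\ge\mathcal L(p_n,y_{n+1})-\ell\|x_{n+1}-p_n\|^2\\&\ge V(\theta_n)+2\ell a_n\langle U_n,d_n\rangle-\ell a_n^2\|U_n\|^2-Cb_n\|U_n'\|.\end{aligned}$$
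The Lipschitz bound on $f$ gives
$$\langle f(\theta_n),d_n\rangle\ge\mathcal L(p_n,y_n)-\mathcal L(\theta_n)-\tfrac\ell2\|d_n\|^2=D(\theta_n)+\tfrac\ell2\|d_n\|^2.$$
Also, $\langle\beta_n,d_n\rangle\ge-\frac\ell2\|d_n\|^2-\frac1{2\ell}\|\beta_n\|^2$. Substituting (EC.1), we obtain
$$2\ell a_nD(\theta_n)\le Z_{n+1}-Z_n+a_n\|\beta_n\|^2+C'b_n,\tag{EC.3}$$
where
$$Z_n=V(\theta_n)+\sum_{k<n}\Big(\ell a_k^2\|U_k\|^2-2\ell a_k\langle\xi_k,d_k\rangle+Cb_k\big(\|U_k'\|-\mathbb E[\|U_k'\|\mid\mathcal F_k]\big)\Big).$$
The function $V$ is bounded and the three series converge. Hence $Z^*=\sup_n|Z_n|$ is almost surely finite.

**Next, we sum on the slow clock.** Let $m,\dots,m'$ be the indices with $t\le t_n\le t+1$. For large $t$, the corresponding $b_n$ sum to at most $2$. Since $w_n$ is nonincreasing, summation by parts gives
$$\sum_{n=m}^{m'}w_n(Z_{n+1}-Z_n)\le2w_mZ^*.$$
Multiply (EC.3) by $w_n$, and use $b_n\le w_na_n$ and $D\ge0$:
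$$2\ell\sum_{n=m}^{m'}b_nD(\theta_n)\le2w_m(Z^*+C')+\sum_{n=m}^{m'}w_na_n\|\beta_n\|^2.$$
The right side tends to zero, because $w_m\to0$ and by Assumption 4. The sum on the left differs from the integral in the lemma only by two vanishing end terms. ∎

**Lemma EC.2 (Limit paths of projected recursions).** *Let $K$ be compact and convex. Let $c_n>0$ be deterministic, with $\sum c_n=\infty$ and $\sum c_n^2<\infty$. Let $(z_n)$ be an adapted sequence in $K$ with $z_{n+1}=\Pi_K(z_n+c_nu_n)$. Suppose that the $u_n$ are $\mathcal F_{n+1}$-measurable with bounded second moments, and that $\mathbb E[u_n\mid\mathcal F_n]-h_n\to0$ almost surely, where $\|h_n\|\le B$. Let $\tilde z,\tilde h$ be the step interpolations on the clock $\sum_{k<n}c_k$. Then the following hold almost surely.*

*(a) Every sequence $s_j\to\infty$ has a subsequence along which $\tilde z(s_j+\cdot)$ converges locally uniformly to a Lipschitz path $z$.*

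*(b) Suppose that along this subsequence $\tilde h(s_j+\cdot)$ converges weakly to a bounded function $h$, that is, when integrated against continuous functions over bounded intervals. Then $\dot z=\tilde\Pi_K(z;h)$ almost everywhere.*

*(c) The limit set $\mathcal I$ of $(z_n)$ is compact and contains all limit paths. If these paths all solve a given differential equation or inclusion, then $\mathcal I$ is invariant and internally chain transitive for it.*

*Proof of Lemma EC.2.* Put $\eta_n=u_n-\mathbb E[u_n\mid\mathcal F_n]$. Almost surely, the series $\sum c_n\eta_n$, $\sum c_n\langle\eta_n,z_n\rangle$, and $\sum c_n^2\|u_n\|^2$ converge. Summing (EC.2) therefore gives, for each $T>0$,
$$\|\tilde z(t)-p\|^2-\|\tilde z(s)-p\|^2\le2\int_s^t\langle\tilde h(r),\tilde z(r)-p\rangle\,dr+o(1)\tag{EC.4}$$
as $s\to\infty$, uniformly in $t\in[s,s+T]$ and $p\in K$.

(a) Take $p=\tilde z(s)$, and let $\rho=\sup_{r\in[s,t]}\|\tilde z(r)-\tilde z(s)\|$. Applying (EC.4) to each interval $[s,r]$ gives $\rho^2\le2B(t-s)\rho+o(1)$. Hence
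$$\|\tilde z(t)-\tilde z(s)\|\le2B(t-s)+o(1).\tag{EC.5}$$
Choose a subsequence of shifts that converges at all rational times. By (EC.5), it converges locally uniformly to a $2B$-Lipschitz path.

(b) In the limit, (EC.4) holds for $z$ and $h$ with no error term. Let $s$ be a point of differentiability of $z$ and a Lebesgue point of $h$. Divide by $t-s$ and let $t\downarrow s$. This gives $\langle h(s)-\dot z(s),\,p-z(s)\rangle\le0$ for all $p\in K$, so $h(s)-\dot z(s)\in N_K(z(s))$.

For any $\nu\in N_K(z(s))$, the function $r\mapsto\langle\nu,z(r)\rangle$ is maximal at $s$, so $\langle\nu,\dot z(s)\rangle=0$. Thus $h(s)$ is the sum of the tangent vector $\dot z(s)$ and a normal vector orthogonal to it. This characterizes $\dot z(s)$ as the projection of $h(s)$ onto the tangent cone.

(c) The set $\mathcal I$ is closed in $K$, and limit paths take their values in it. By (a), some limit path passes through each point of $\mathcal I$, which proves invariance.

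Now fix $p,p'\in\mathcal I$ and $\epsilon,T>0$. By (a), every sufficiently late shift of $\tilde z$ is within $\epsilon/2$ of some limit path on $[0,2T]$. Choose a sufficiently late $s$, and then $t\ge s+T$, such that $\tilde z(s)$ and $\tilde z(t)$ are within $\epsilon/2$ of $p$ and $p'$, respectively. Cut $[s,t]$ into intervals with lengths between $T$ and $2T$. On each interval, replace $\tilde z$ by the nearby limit path. These pieces form the required chain. ∎

*Proof of Theorem 1.* (a) Apply Lemma EC.2 with
$$K=X\times Y,\quad z_n=\theta_n,\quad c_n=a_n,\quad u_n=\big(U_n,\tfrac{b_n}{a_n}U'_n\big),\quad h_n=(f(\theta_n),0).$$
Since $f$ is continuous, the shifts of $\tilde h$ converge locally uniformly whenever those of $\tilde z$ do. By part (b) of the lemma, every limit path solves (3) and $\dot y=0$. Part (c) of the lemma gives the claim.

(b) By (5), $S(\bar y)$ is a single point $x^*$, which must be the unique maximizer of $\mathcal L(\cdot,\bar y)$. By (a), the slice of the limit set at $\bar y$ is compact and invariant for (3). Let $x'$ minimize $\mathcal L(\cdot,\bar y)$ on this slice, and take a solution in the slice with $x(0)=x'$. Since $\frac d{dt}\mathcal L=\|\dot x\|^2$, minimality forces this solution to be constant for $t\le0$. Hence $x'=x^*$. Every point of the slice is then a maximizer, so the slice is $\{x^*\}$.

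(c) We argue along an arbitrary sequence $s_j\to\infty$. Apply Lemma EC.2 with
$$K=Y,\quad z_n=y_n,\quad c_n=b_n,\quad u_n=U_n',\quad h_n=g(\theta_n).\tag{EC.6}$$
Along a subsequence, $\tilde y(s_j+\cdot)$ converges to a limit path $y(\cdot)$.

The measures $dr\,\delta_{\tilde x(s_j+r)}(dx)$ have mass $2T$ on each compact set $[-T,T]\times X$, so a further subsequence converges vaguely. The limit has Lebesgue time marginal. It therefore disintegrates as $dr\,\mu_r(dx)$ with probability measures $\mu_r$, and convergence holds in the sense of (6).

Take $\psi(r,x)=D(x,y(r))$. By the uniform continuity of $D$ and Lemma EC.1, for all $s<t$,
$$\int_s^t\!\!\int D(x,y(r))\,\mu_r(dx)\,dr=\lim_{j\to\infty}\int_s^tD\big(\tilde x(s_j+r),\tilde y(s_j+r)\big)\,dr=0.$$
Thus, for almost every $r$, the measure $\mu_r$ is carried by $S(y(r))$ and so belongs to $J(y(r))$. On the remaining null set, redefine $\mu_r$ as the Dirac mass at a maximizer of $\mathcal L(\cdot,y(r))$. This does not affect (6). ∎

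*Proof of Theorem 2.* Let $y(\cdot)$ be a limit path along $s_j\to\infty$. Pass to a subsequence and obtain $\mu$ as in the proof of Theorem 1(c). By (6) and the uniform continuity of $g$, the functions $r\mapsto g(\tilde x(s_j+r),\tilde y(s_j+r))$ converge weakly to
$$h(r)=\int g(x,y(r))\,\mu_r(dx)\in H(y(r)).$$
Lemma EC.2(b), applied with (EC.6), shows that $y(\cdot)$ solves (4). Lemma EC.2(c) gives the assertions about the limit set. ∎

### EC.2.2. Convergence Analysis in Section 4.2

*Proof of Corollary 1.* Assumption 4 holds because the estimates are unbiased. Strict concavity and (5) give $J(y)=\{\delta_{x^*(y)}\}$, and $x^*$ is continuous. Theorem 1(b) then yields $x_n-x^*(y_n)\to0$.

By the envelope theorem, $\Phi$ is $C^1$ with $\nabla\Phi(y)=g(x^*(y),y)$. By Theorem 2, every limit path solves $\dot y=\tilde\Pi_Y(y;\nabla\Phi(y))$, so $\frac d{dt}\Phi=\|\dot y\|^2$ along it. Consequently,
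$$\Phi(y(t))\le\Phi(y(0))\text{ for some }t>0\quad\Longrightarrow\quad y(0)\in\Lambda.\tag{EC.7}$$

The rest is a standard level-crossing argument (compare Benaïm 1999). Suppose that $\Phi(\Lambda)$ has empty interior and that $\Phi(y_n)$ does not converge. Choose levels with
$$\liminf_n\Phi(y_n)<c'<c<\limsup_n\Phi(y_n),\qquad c\notin\Phi(\Lambda).$$
Take $m_j\to\infty$ with $\Phi(y_{m_j})<c'$. Let $n_j$ be the last index before $m_j$ at which $\Phi(y_{n_j})\ge c$, so that $n_j\to\infty$. By (EC.5), $y_{n+1}-y_n\to0$, and $t_{m_j}-t_{n_j}$ stays bounded away from zero. A limit path along $t_{n_j}$ therefore starts at level $c$ and stays at or below it for a positive time. This contradicts (EC.7).

Hence $\Phi(y_n)$ converges, and $\Phi$ is constant along every limit path. By (EC.7), every limit point of $(y_n)$ lies in $\Lambda$. If $\Lambda$ is finite, then $y_{n+1}-y_n\to0$ forces convergence. If $\Phi$ is strictly concave, then $\Lambda$ consists of its unique maximizer. ∎
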